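# The exact rate of convergence to the efficiency bound with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the mean of a known function from $n$ complete observations, together with samples that record arbitrary subsets of the variables under known distributional shifts. Berrett (2024) identified the efficient variance in this model and showed that it is attained in the limit. We determine how quickly it can be attained. Over all distributions on the unit cube whose relevant conditional distributions are $\beta$-Hölder, the minimax excess of the rescaled mean squared error over the efficient variance has exact order $n^{-2\beta/(2\beta+s)}$. Here $s$ is an effective dimension, determined combinatorially by the observation patterns and by the variables that enter the function and the shifts. One unbiased estimator achieves this rate for every $\beta>0$, and it needs neither a density nor any smoothness of the function or the shifts. Its analysis rests on a uniform bound for the inverse information operator in supremum norm. When the function is non-constant and it and the shifts are $\beta$-Hölder, the matching lower bound holds for all estimators and in every neighbourhood of every positive $\beta$-Hölder density.

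## 1 Introduction

A small complete dataset is often accompanied by further datasets, each of which misses some of the variables. Semi-supervised learning is the simplest instance. In studies with several diagnostic tests or measurement platforms the recorded subsets are usually not nested. Efficient influence functions then have no closed form, and must be found by inverting a sum of non-commuting conditional expectations.

Berrett (2024) characterised the efficient variance for such non-monotonic structures through a penalised generalised ANOVA decomposition, and constructed an estimator that attains it asymptotically. This leaves open how much data is needed before the efficient variance describes the achievable risk. The finite-sample bound in that paper decays as a very small power of the sample size, because its control of the regression errors worsens geometrically with the number of iterations. The accompanying lower bound concerns the first-order term only.

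We find the exact order of the second-order term. It is the cost of a single nonparametric regression, whose dimension we identify for every structure of datasets.

### 1.1 Formal setting and contributions

Let $\mathcal I$ be $[0,1]$ or $\mathbb R$, let $P$ be a distribution on $\mathcal I^d$, and let $\mathbb S$ be a collection of non-empty proper subsets of $[d]$. For each $S\in\mathbb S$ we know a positive function $r_S$ of $x_S$. Put $\rho_S=Pr_S$ and $\bar r_S=r_S/\rho_S$, and let $Q_S$ have density $\bar r_S$ with respect to $P$. We observe $X_1,\dots,X_n\sim P$ and, for each $S\in\mathbb S$, a sample $X_{S,1},\dots,X_{S,n_S}$ from the $S$-marginal of $Q_S$. All observations are independent. The target is $\theta=\theta(P)=Pa$ for a known measurable function $a$.

Write $\lambda_S=n_S/n$, and let $H_S$ be the set of mean-zero functions of $x_S$ in $L^2(P)$. The efficient variance found by Berrett (2024) is

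$$
V(P)=\inf_{\alpha\in\prod_S H_S}\mathcal L(\alpha),\qquad 
\mathcal L(\alpha)=\operatorname{Var}_P\Big(a-\sum_{S\in\mathbb S}\alpha_S\Big)+\sum_{S\in\mathbb S}P\Big(\frac{\alpha_S^2}{\lambda_S\bar r_S}\Big).
$$

We study the *excess risk* of an estimator $T$,

$$
\mathcal E_n(T,P)=n\,\mathbb E_P\{T-\theta(P)\}^2-V(P).
$$

Our main result, Theorem 1, gives its minimax order. The ingredients are as follows.

- In Section 3 we identify the variables on which the efficient influence function depends (Proposition 6). We then prove a second-order lower bound that applies to all estimators, biased or not (Theorem 7).
- In Section 4.1 we show that, on the unit cube, Hölder continuity of the conditional distributions forces the efficient influence function to be uniformly bounded, whatever the marginal distributions (Theorem 8).
- In Section 4.2 we construct an unbiased estimator that adapts to unknown smoothness, and prove an oracle inequality for its excess risk (Theorem 12).

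Proofs are collected in Appendix A.

### 1.2 Related work

The closest work is Berrett (2024), from which we take the model, the objective $\mathcal L$, and the plan of combining gradient descent with cross-fitting. We compare the results after Theorem 1. The description of efficient influence functions through an information operator, and its inversion by successive approximation, go back to Robins, Rotnitzky and Zhao (1994); see also Tsiatis (2006). Bickel, Ritov and Wellner (1991) treat two known marginals, Zhang, Brown and Cai (2019) treat semi-supervised means, and Graham, Carone and Rotnitzky (2024) characterise influence functions in general data fusion models. More recently, Xu, Testa, Lei and Roeder (2025) gave a closed-form approximate inverse for non-monotonic patterns, which is efficient under additional structural conditions. The optimality statements in these works are of first order.

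Second-order minimax theory has been developed for distribution functions (Golubev and Levit, 1996), partially linear models (Golubev and Härdle, 2000) and shift estimation (Dalalyan, Golubev and Tsybakov, 2006). The last of these papers suggests that second-order terms should in general reflect the error in estimating the score, and our result agrees with that principle. Li and Simchi-Levi (2026) obtain matching second-order rates in sequential experiments. In these problems the function to be learned is explicit. Here it solves an operator equation, and its boundedness and its dimension both have to be established.

Several of our tools have precedents. The lower bound combines the van Trees inequality (Gill and Levit, 1995) with a quadratic score in the spirit of Bhattacharyya (1946). Kim, Wasserman, Balakrishnan and Neykov (2024) use a different combination of these two ideas for a squared mean. The resolvent identity behind Theorem 8 is modelled on the Weinberg–van Winter equation of many-body spectral theory (Reed and Simon, 1978, Section XIII.5). Our smoother includes the query point in the design, as do Vovk (2001) and Forster and Warmuth (2002). Our tuning step is a version of hold-out selection (Györfi et al., 2002, Chapter 7).

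### 1.3 Notation

We write $Pv=\int v\,dP$, $x_S=(x_j:j\in S)$ and $x_{-j}=x_{[d]\setminus\{j\}}$. The norm of $L^2(P)$ is $\|\cdot\|_2$. Averages over the complete sample, over a subset $\mathcal D\subseteq[n]$ of it, and over the sample with pattern $S$ are denoted by $\mathbb P_n$, $\mathbb P_{\mathcal D}$ and $\mathbb P_S$. Truncation to $[-B,B]$ is denoted by $[\,\cdot\,]_B$.

For $\beta>0$ let $\ell_\beta=\lceil\beta\rceil-1$. The Banach space $C^\beta$ consists of the functions on $[0,1]^d$ that have continuous derivatives up to order $\ell_\beta$, with those of order $\ell_\beta$ being $(\beta-\ell_\beta)$-Hölder. We write $\mathcal F$ for the set of strictly positive probability densities in $C^\beta$, and identify a density with its distribution. Positive constants $c$ and $C$ may change from line to line.

## 2 Problem formulation and main result

We assume that $a$ is bounded and that each $r_S$ is bounded away from zero and infinity. After rescaling these known functions, we may suppose that

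$$
|a|\le1,\qquad 0<c_0\le r_S\le1 .
$$

We also assume that each $\lambda_S$ has a limit in $(0,\infty)$, so that all the ratios lie in some $[\lambda_-,\lambda_+]\subset(0,\infty)$. Our only condition on $P$ is the following.

**(A)($\beta,L$)** For each $S\in\mathbb S$, the conditional distribution of $X_{S^c}$ given $X_S$ has a version $K_S$ with this property. For every measurable $\phi:\mathcal I^{S^c}\to[0,1]$, the function $\mu(x_S)=\int\phi\,dK_S(x_S,\cdot)$ has partial derivatives of orders $1,\dots,\ell_\beta$ bounded by $L$, and

$$
|\partial^\gamma\mu(x_S)-\partial^\gamma\mu(x_S')|\le L\|x_S-x_S'\|_\infty^{\beta-\ell_\beta}
\quad\text{when }|\gamma|=\ell_\beta\text{ and }\|x_S-x_S'\|_\infty\le1 .
$$

For $\beta\le1$ this is Hölder continuity in total variation, which is assumption (A2) of Berrett (2024). Let $\mathcal P(\beta,L)$ be the class of all distributions on $[0,1]^d$ that satisfy (A)($\beta,L$).

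Call $U\subseteq[d]$ *closed* if

- $a$ and all the $r_S$ are functions of $x_U$, and
- every $S\in\mathbb S$ satisfies $S\subseteq U$ or $S\supseteq U$.

The set $[d]$ is closed, and intersections of closed sets are closed. From now on $U$ denotes the smallest closed set. The *effective dimension* is

$$
s=\max\{|S|:S\in\mathbb S,\ S\subsetneq U\},
$$

with $s=0$ if there is no such pattern.

**Theorem 1.** *Suppose that $s\ge1$.*

*(i) There is an unbiased estimator $\hat\theta$, not depending on $\beta$ or $L$, such that for all $\beta,L>0$,*

$$
\sup_{P\in\mathcal P(\beta,L)}\mathcal E_n(\hat\theta,P)\le Cn^{-2\beta/(2\beta+s)},
$$

*where $C$ depends only on $d,\beta,L,c_0,\lambda_-,\lambda_+$. When $\mathcal I=\mathbb R$, the same construction gives $\mathcal E_n(\hat\theta,P)\to0$ for every $P$ that satisfies (A)($\beta,L$) for some $\beta,L>0$.*

*(ii) Let $\mathcal I=[0,1]$, let $a$ and the $r_S$ belong to $C^\beta$, and suppose that $a$ is not constant. For every $f_0\in\mathcal F$ and $\varepsilon_0>0$,*

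$$
\liminf_{n\to\infty}\ n^{2\beta/(2\beta+s)}\ \inf_T\ \sup_{f\in\mathcal F:\,\|f-f_0\|_{C^\beta}\le\varepsilon_0}\mathcal E_n(T,f)>0,
$$

*where the infimum is over all estimators. Consequently, for every $L>0$,*

$$
\inf_T\sup_{P\in\mathcal P(\beta,L)}\mathcal E_n(T,P)\asymp n^{-2\beta/(2\beta+s)} .
$$

When $s=0$ no smoothing is needed, and Theorems 8 and 12 give the upper bound $C(\log n)^5/n$ over $\mathcal P(\beta,L)$.

The last sentence of part (i) contains Theorem 1(i) of Berrett (2024), without that paper's smoothness assumptions (A1) and (A3) on $a$ and $r_S$. That paper defines $V$ with the limiting ratios. Under its condition on the sample sizes this changes $V$ by $O(1/n)$, which affects none of our rates.

To compare rates, let $\beta_\wedge\le1$ be the smallest of the three Hölder exponents assumed there. For bounded support, optimising the bound in Theorem 15 of that paper gives, up to logarithmic factors,

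$$
n^{-\beta_\wedge/\{(2\beta_\wedge+d)(1+\kappa_0\log A_0)\}},
\qquad\text{where }A_0\ge28(1+2^d),\quad\kappa_0\ge|\mathbb S|(1+\max_S\lambda_S).
$$

Theorem 1 removes the factor $1+\kappa_0\log A_0$, doubles the numerator, replaces $d$ by $s$, and replaces $\beta_\wedge$ by the smoothness of the conditional distributions alone, which may exceed one. It also shows that the resulting exponent is best possible. We claim the sharp rate only for bounded support, and we do not identify the leading constant.

**Example 2.** The simulations of Berrett (2024) use $d=3$, $a(x)=x_3$, $\mathbb S=\{\{1\},\{2\}\}$, $r_S\equiv1$ and $\lambda_S=10$. Consider this design on the unit cube with $\beta=1$. The earlier bound has $A_0=252$ and $\kappa_0=22$, and so decays more slowly than $n^{-1/600}$. Here $s=1$, and the minimax excess risk has order $n^{-2/3}$.

**Example 3.** If $a$ depends on every variable, then $s$ is the size of the largest pattern. Otherwise $s$ can be sensitive to small changes in the design. Take $d=4$, $a(x)=x_1$, $r_S\equiv1$ and $\mathbb S=\{\{1,2,3\},\{1,2,4\},\{2\}\}$. Then $U=\{1,2\}$ and $s=1$. If we replace $\{2\}$ by $\{3\}$, or instead let $r_{\{1,2,3\}}$ depend on $x_3$, then $U=[4]$ and $s=3$.

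## 3 Lower bound

### 3.1 Generalised ANOVA decompositions and control variates

We first put the minimisation of $\mathcal L$ in operator form. For $v\in L^2(P)$ define

$$
\Pi_Sv=\mathbb E_P\{v(X)\mid X_S\},\qquad D_Sv=\Pi_Sv-Q_Sv,\qquad Mv=v+\sum_{S\in\mathbb S}\lambda_S\bar r_SD_Sv .
$$

Since $P(vMw)=P(vw)+\sum_S\lambda_SQ_S(D_Sv\,D_Sw)$, the operator $M$ is self-adjoint and

$$
I\preceq M\preceq\kappa I,\qquad\kappa=1+\sum_S\lambda_S/c_0 .
$$

It also fixes constants. Thus $u=u_P=M^{-1}a$ satisfies $\|u\|_2\le1$ and $Pu=\theta$.

Put $\alpha_S^*=\lambda_S\bar r_SD_Su\in H_S$, so that $a-\sum_S\alpha^*_S=u$. For $e_S\in H_S$ we have $P(e_Su)=P(e_SD_Su)$. The linear terms in the expansion of $\mathcal L$ about $\alpha^*$ therefore cancel, and

$$
\mathcal L(\alpha^*+e)-\mathcal L(\alpha^*)=\Big\|\sum_Se_S\Big\|_2^2+\sum_SP\Big(\frac{e_S^2}{\lambda_S\bar r_S}\Big). \tag{1}
$$

Hence $\alpha^*$ is the minimiser, and $u-\theta$ is the efficient influence function of Berrett (2024). Define

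$$
\Gamma(v)=\sum_{i=1}^n\{v(X_i)-Pv\}+\sum_{S\in\mathbb S}\sum_{j=1}^{n_S}D_Sv(X_{S,j}),\qquad\theta^*=\theta+\frac{\Gamma(u)}{n} .
$$

If a smooth path through $P$ has score $v$, then the score of the whole dataset is $\Gamma(v)$. From the definitions,

$$
V(P)=P\{(u-\theta)M(u-\theta)\}=P\{a(u-\theta)\}=n^{-1}\mathbb E_P\Gamma(u)^2 . \tag{2}
$$

Both of our bounds use the following statistics. For a function $\psi$ of $x_S$ and a non-empty $\mathcal D\subseteq[n]$, let

$$
Z_{S,\mathcal D}(\psi)=(\mathbb P_{\mathcal D}r_S)(\mathbb P_S\psi)-\mathbb P_{\mathcal D}(r_S\psi).
$$

They can be computed without knowing $\rho_S$.

**Lemma 4.** *Let $\psi,v\in L^2(P)$ and write $Z=Z_{S,\mathcal D}(\psi)$. Then*

$$
\mathbb E_PZ=0,\qquad\mathbb E_P\{Z\Gamma(v)\}=0,\qquad\mathbb E_PZ^2\le C\|D_S\psi\|_2^2/|\mathcal D| .
$$

*If $\psi,v,w$ are bounded, then $\mathbb E_P\{Z\Gamma(v)\Gamma(w)\}=-P\{r_S(D_S\psi)(v-\Pi_Sv)w\}$.*

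### 3.2 The variables of the influence function

For the rest of Section 3 we take $\mathcal I=[0,1]$ and $a,r_S\in C^\beta$. We regard $\mathcal F$ as an open subset of the hyperplane $\{\int f=1\}$ in $C^\beta$.

**Lemma 5.** *The map $(f,(\lambda_S))\mapsto u_f$ is real-analytic from $\mathcal F\times(0,\infty)^{\mathbb S}$ to $C^\beta$. On a sufficiently small neighbourhood of any point of this domain, it also satisfies $\|u_f-u_{f'}\|_{L^2(dx)}\le C\|f-f'\|_{L^2(dx)}$ for common values of the ratios.*

The next result explains the definition of the effective dimension. No choice of $a$, $r_S$ and $\lambda_S$ produces cancellations that remove a variable of $U$ from the influence function.

**Proposition 6.** *Fix the ratios $\lambda_S$, and suppose that $a$ is not constant. For each $j\in U$, the set of $f$ for which $u_f$ depends on $x_j$ is dense in $\mathcal F$.*

### 3.3 Second-order local minimax lower bound

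**Theorem 7.** *Let $f_0\in\mathcal F$ and $S\in\mathbb S$. Suppose that $u_{f_0}$, computed with the limiting ratios, is not a function of $x_S$. Then for every $\varepsilon_0>0$,*

$$
\liminf_{n\to\infty}\ n^{2\beta/(2\beta+|S|)}\ \inf_T\ \sup_{f\in\mathcal F:\,\|f-f_0\|_{C^\beta}\le\varepsilon_0}\mathcal E_n(T,f)>0 .
$$

The proof perturbs the conditional distribution given $X_S$ by many small bumps. The least favourable direction changes with these bumps, and ignoring the change would cost as much as the term we wish to detect. We therefore move each perturbed density along the exact integral curve of the least favourable direction. The van Trees argument then loses only $O(1/n)$, and the last identity of Lemma 4 bounds its remainder from below.

## 4 Upper bound

In this section $a$ and the $r_S$ need only be measurable. Constants depend only on $d,\beta,L,c_0,\lambda_-,\lambda_+$.

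### 4.1 Boundedness of the influence function

Condition (A) controls the conditional expectations of bounded functions, whereas gradient descent for the equation $Mu=a$ contracts in $L^2(P)$. The following theorem connects the two norms.

**Theorem 8.** *There is a constant $B_0$ such that $\|u_P\|_{L^\infty(P)}\le B_0$ for all $P\in\mathcal P(\beta,L)$.*

The bound is uniform in $a$, so it is a bound on the norm of $M^{-1}$ on $L^\infty(P)$. With two patterns and no shifts it is elementary, since the equations $\alpha_S^*=\frac{\lambda_S}{1+\lambda_S}\Pi_S(a-\theta-\alpha^*_{S'})$ define a contraction in supremum norm. With three patterns, no bound holds over all distributions.

**Example 9.** Let $\mathbb S=\{\{1\},\{2\},\{3\}\}$, $r_S\equiv1$ and $\lambda_S=\lambda>1$. Colour the edges of a complete binary tree of depth $k$ with colours $1,2,3$, so that edges sharing a vertex have different colours. Place the vertices in $[0,1]^3$ so that two of them share their $j$th coordinate exactly when an edge of colour $j$ joins them. Give each vertex mass proportional to $q^{\mathrm{depth}}$.

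As $q\to\infty$, the value of $\Pi_{\{j\}}v$ on an edge of colour $j$ tends to the value of $v$ at the deeper endpoint. Take $v=(-\gamma)^{\mathrm{depth}}$ with $\gamma=(1+\lambda)/(2\lambda)<1$. In the limit, $v+\lambda\sum_j\Pi_{\{j\}}v$ vanishes except at the leaves, and $\|Mv\|_\infty=3\lambda\gamma^k$. Since $\|v\|_\infty=1$, the norm of $M^{-1}$ can be arbitrarily large.

Placing the vertices at integer points and interpolating the conditional distributions linearly gives examples on $\mathbb R^3$ that satisfy (A)(1,1). So neither smoothness nor bounded support can be dropped from Theorem 8.

Our proof does not give a useful numerical value for $B_0$, and the estimator below does not require one.

### 4.2 Data-driven estimator

We begin with an estimator of $\Pi_S$ for $S\subsetneq U$, based on a batch $\mathcal B$ of complete observations. Fix a degree $\ell$ and a dyadic bandwidth $h\le1$, and partition $\mathcal I^S$ into cubes $J$ of side $h$. Given $x_S$, let $\mathcal N$ be the set of $i\in\mathcal B$ for which $(X_i)_S$ lies in the same cube as $x_S$. Evaluate the polynomials of degree at most $\ell$ at $x_S$, indexed by $0$, and at the points $(X_i)_S$, $i\in\mathcal N$. Let $\mathsf H$ be the orthogonal projection onto the resulting subspace of $\mathbb R^{1+|\mathcal N|}$, and set

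$$
\hat\Pi_Sv(x_S)=\sum_{i\in\mathcal N}\mathsf H_{0i}\,v\big(x_S,(X_i)_{S^c}\big).
$$

The first argument of $v$ is the query point rather than the observed value. This is why no smoothness of $v$ is needed.

**Lemma 10.** *If (A)($\beta,L$) holds, $\ell=\ell_\beta$ and $\sup_x|v(x)|\le B$, then*

$$
\mathbb E\|\hat\Pi_Sv-\Pi_Sv\|_2^2\le CB^2\Big[h^{2\beta}+\sum_J\min\{P(X_S\in J),|\mathcal B|^{-1}\}\Big].
$$

For $S\supseteq U$ we put $\hat\Pi_Sv=v$, which is exact when $v$ is a function of $x_U$. Writing $\hat\rho_S=\mathbb P_{\mathcal B}r_S$, we estimate $M$ by

$$
\hat Mv=v+\sum_{S\in\mathbb S}\frac{\lambda_Sr_S}{\hat\rho_S}\Big\{\hat\Pi_Sv-\frac{\mathbb P_{\mathcal B}(r_Sv)}{\hat\rho_S}\Big\}.
$$

Split $[n]$ into halves $\mathcal D_1$ and $\mathcal D_2$, and put $k_n=1+\lceil\kappa\log n\rceil$. From $\mathcal D_1$ take disjoint batches $\mathcal B_1,\dots,\mathcal B_{k_n}$ with $|\mathcal B_k|=\lfloor n/(8k^2)\rfloor$. Together they contain fewer than $n/4$ observations. Let $\hat M_k$ be computed from $\mathcal B_k$. For a truncation level $B\ge1$, start at $v_{k_n}=0$ and set

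$$
v_{k-1}=\big[v_k-\kappa^{-1}(\hat M_kv_k-a)\big]_B,\qquad k=k_n,\dots,2 .
$$

The largest batches are used last, which avoids a logarithmic loss. Finally, use $\mathcal B_1$ to compute

$$
\chi_S=\lambda_S[\hat\Pi_Sv_1]_B/\hat\rho_S^2,\qquad\text{which estimates}\qquad\chi_S^*=\lambda_S\Pi_Su/\rho_S^2 .
$$

Write

$$
\Delta_n(h)=\frac1n+\sum_{S\in\mathbb S:\,S\subsetneq U}\Big[h^{2\beta}+\sum_J\min\{P(X_S\in J),n^{-1}\}\Big].
$$

**Proposition 11.** *If (A)($\beta,L$) holds, $\ell=\ell_\beta$ and $n\ge C$, then for all $S\in\mathbb S$,*

$$
\mathbb E\|\chi_S-\chi^*_S\|_2^2\le C\big\{\|u-[u]_B\|_2^2+B^2\Delta_n(h)\big\}.
$$

We choose the tuning parameters from the data. Compute a candidate $\chi=(\chi_S)$ for every dyadic $h\in[1/n,1]$ and all integers $0\le\ell\le\log n$ and $1\le B\le\log n$. With $g_S(x,y)=r_S(x)r_S(y)\{\chi_S(x)-\chi_S(y)\}$, define the loss

$$
\Psi_\chi(x,y,y',y'')=\Big\{a(x)-\sum_Sg_S(x,y)\Big\}\Big\{a(x)-\sum_Sg_S(x,y')\Big\}+\sum_S\frac{r_S(y'')g_S(x,y)g_S(x,y')}{\lambda_Sr_S(x)} .
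$$

Group the unused observations of $\mathcal D_1$ into disjoint quadruples, and let $\hat\chi$ be the candidate with the smallest average loss on them. Put $\hat\psi_S^{(1)}=(\mathbb P_{\mathcal D_1}r_S)\hat\chi_S$, and construct $\hat\psi^{(2)}_S$ from $\mathcal D_2$ in the same way. Our estimator is

$$
\hat\theta=\mathbb P_na+\sum_{l=1}^2\frac{|\mathcal D_{3-l}|}{n}\sum_{S\in\mathbb S}Z_{S,\mathcal D_{3-l}}\big(\hat\psi_S^{(l)}\big).
$$

For the finitely many $n$ at which some part of the split is empty, we set $\hat\theta=\mathbb P_na$. Functions need only be evaluated on the product grid formed by the observed coordinates, so for fixed $d$ the number of operations is polynomial in $n$.

**Theorem 12.** *The estimator $\hat\theta$ is unbiased, and $\mathcal E_n(\hat\theta,P)=n\mathbb E_P(\hat\theta-\theta^*)^2$ for every $P$. If (A)($\beta,L$) holds and $n\ge C$, then*

$$
\mathcal E_n(\hat\theta,P)\le C\min_{B,h}\big\{\|u-[u]_B\|_2^2+B^2\Delta_n(h)\big\}+\frac{C(\log n)^5}{n},
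$$

*where the minimum is over the candidate values of $B$ and $h$.*

## Appendix A. Proofs of main results

### A.1 Proofs for Section 3

**Proof of Lemma 4.** Adding a constant to $\psi$ does not change $Z$, so we may assume that $Q_S\psi=0$. We may also assume that $Pv=Pw=0$. Then

$$
Z=\rho_S\mathbb P_S\psi-\mathbb P_{\mathcal D}(r_S\psi)+(\mathbb P_{\mathcal D}r_S-\rho_S)\mathbb P_S\psi . \tag{3}
$$

The first two terms are centred averages. The third is a product of two independent centred averages, the first of which is bounded by one. This gives the claims on $\mathbb E_PZ$ and $\mathbb E_PZ^2$, and also

$$
\mathbb E_P\{Z\Gamma(v)\}=\rho_SQ_S(\psi D_Sv)-P(r_S\psi v)=0 .
$$

Multiplying the three terms of (3) by $\Gamma(v)\Gamma(w)$ and taking expectations gives, respectively,

$$
\rho_SQ_S(\psi\,D_Sv\,D_Sw),\qquad-\rho_SQ_S(\psi vw),\qquad\rho_S\{(Q_Sv)Q_S(\psi w)+(Q_Sw)Q_S(\psi v)\}.
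$$

The first and third of these add up to $\rho_SQ_S(\psi\,\Pi_Sv\,\Pi_Sw)=P\{r_S\psi(\Pi_Sv)w\}$. The last claim follows. ∎

**Proof of Lemma 5.** We have $\Pi_Sv=\int vf\,dx_{S^c}\big/\int f\,dx_{S^c}$. Multiplication is continuous on $C^\beta$, and positive elements of $C^\beta$ are invertible. Hence $M=M_f$ is a bounded operator on $C^\beta$ that depends analytically on $f$ and the ratios. It is injective because $M\succeq I$ on $L^2(P)$. Analyticity of $u_f$ will follow from the bounded inverse theorem once we show that $M$ maps $C^\beta$ onto itself.

Let $v\in L^2$ satisfy $Mv\in C^\beta$. Then $v+\sum_S\lambda_S\bar r_S\Pi_Sv\in C^\beta$ as well. For $J\subseteq[d]$, let $\mathcal C_J$ be the space of $\beta$-Hölder maps from $[0,1]^J$ to $L^2([0,1]^{J^c})$, defined as in Section 1.3. These spaces are preserved under multiplication by elements of $C^\beta$, and $\mathcal C_\emptyset=L^2$ while $\mathcal C_{[d]}=C^\beta$. We show by induction on $|J|$ that $v\in\mathcal C_J$.

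If $S\not\supseteq J$, then $v\in\mathcal C_{S\cap J}$ by the induction hypothesis. So $\int vf\,dx_{S^c}$ is a $\beta$-Hölder map from $[0,1]^{S\cap J}$ to $L^2([0,1]^{S\setminus J})$. It does not depend on $x_{J\setminus S}$, and therefore belongs to $\mathcal C_J$. It follows that

$$
\Big(I+\sum_{S\supseteq J}\lambda_S\bar r_S\Pi_S\Big)v\in\mathcal C_J .
$$

For each fixed $x_J$, the operator in brackets acts on $L^2([0,1]^{J^c})$. It is built from fixed integrations and multiplications by elements of $C^\beta$, so it is $\beta$-Hölder in $x_J$ in operator norm. For the equivalent inner product with weight $f(x_J,\cdot)$, it is self-adjoint and at least $I$. Its inverse is therefore uniformly bounded, and hence also $\beta$-Hölder in $x_J$. This gives $v\in\mathcal C_J$ and completes the induction.

For the last claim, write $u_f-u_{f'}=M_f^{-1}(M_{f'}-M_f)u_{f'}$. On a small neighbourhood, the densities are bounded above and below and $u_{f'}$ is uniformly bounded. There the formulae for $\Pi_S$, $Q_S$ and $\rho_S$ give

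$$
\|(M_{f'}-M_f)v\|_{L^2(dx)}\le C\|v\|_\infty\|f-f'\|_{L^2(dx)} .
$$

Since $M_f^{-1}$ is a contraction on $L^2(f)$, the claim follows. ∎

**Proof of Proposition 6.** Call an index $j$ *idle* if, for every finitely supported $P$, the function $u_P$ is $P$-almost surely a function of $x_{-j}$. Let $U_0$ be the set of indices that are not idle. We first prove that $U_0$ is closed, which gives $U\subseteq U_0$.

Let $j$ be idle, and write $x=(t,y)$ with $t=x_j$. Fix a finitely supported $P$, with marginal $P_{-j}$ for $y$, and write $u_P=u(y)$. Let $q$ be a distribution whose support is contained in that of $P_{-j}$. For $t$ that is not an atom of $X_j$, consider

$$
P_\epsilon=(1-\epsilon)P+\epsilon\,\delta_t\otimes q .
$$

Since $j$ is idle, $u_{P_\epsilon}$ is a function of $y$ on the support of $P_{-j}$. It stays bounded as $\epsilon\to0$, because its $L^2(P_\epsilon)$ norm is at most one. Every limit point solves $M_Pv=a$ on the support of $P$, so $u_{P_\epsilon}\to u$. Passing to the limit in the equation for $u_{P_\epsilon}$ at a point $(t,y)$ with $q(\{y\})>0$, we obtain

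$$
a(t,y)=u(y)+\sum_{S\not\ni j}\lambda_S\bar r_S(y)D_Su(y)+\sum_{S\ni j}\lambda_S\bar r_S(t,y)\big\{\mathbb E_q(u\mid y_{S\setminus\{j\}})-Q_Su\big\}. \tag{4}
$$

Here $\bar r_S$, $D_S$ and $Q_S$ refer to $P$. By continuity, (4) holds for every $t\in[0,1]$.

Take the difference between (4) with $q=\delta_y$ and (4) with $q=P_{-j}$. Multiplying by $u(y)$ and integrating against $P_{-j}$ gives

$$
\sum_{S\ni j}\lambda_S\,\mathbb E_P\big\{\bar r_S(t,X_{-j})\operatorname{Var}_P(u\mid X_{S\setminus\{j\}})\big\}=0 .
$$

Thus $u_P$ is a function of $x_S$ whenever $S\ni j$. Since $P$ was arbitrary, every index outside such an $S$ is idle. So any pattern that is not contained in $U_0$ contains $U_0$.

Next take $q=\delta_y$ in (4) and compare two values $t,t'$. With $e_S=r_S(t,y)-r_S(t',y)$, we find

$$
a(t,y)-a(t',y)=\sum_{S\ni j}\lambda_Se_S\{u(y)-Q_Su\}/\rho_S . \tag{5}
$$

For $P=\delta_{(t,y)}$ the right-hand side vanishes. Hence $a$ does not depend on $x_j$.

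As $a$ is not constant, we can choose $z$ with $a(z)\ne a(t,y)$. Apply (5) to $P=(1-p)\delta_x+p\delta_z$, where $x$ is either $(t,y)$ or $(t',y)$. We have $u(x)\ne u(z)$ because $M$ fixes constants, and

$$
u(x)-Q_Su=p\,r_S(z)\{u(x)-u(z)\}/\rho_S .
$$

Therefore $\sum_{S\ni j}\lambda_Se_Sr_S(z)/\rho_S^2=0$. Let $p\to0$, so that $\rho_S\to r_S(x)$, and subtract the identities for the two choices of $x$. This yields

$$
\sum_{S\ni j}\lambda_Sr_S(z)\,e_S\big\{r_S(t',y)^{-2}-r_S(t,y)^{-2}\big\}=0 .
$$

Each term is non-negative and vanishes only if $e_S=0$. So no $r_S$ depends on $x_j$. We have shown that $U_0$ is closed.

Now let $j\in U$, and choose a finitely supported $P$ for which $u_P$ is not a function of $x_{-j}$. Let $Y\sim P$. Given $Y$, draw the coordinates of $X$ independently, the $i$th having density on $[0,1]$ proportional to $\exp\{-(x_i-Y_i)^2/\eta\}$. The density $f_\eta$ of $X$ belongs to $\mathcal F$. Define $v(x)$ by rounding each coordinate of $x$ to the nearest atom of the corresponding marginal of $P$ and applying $u_P$, extended by zero outside the support.

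As $\eta\to0$, rounding recovers $Y$ from $X$ with probability tending to one. Moreover, $X_S$ and $Y$ are conditionally independent given $Y_S$. It follows that, in mean square,

$$
v(X)-u_P(Y)\to0,\qquad\mathbb E\{v(X)\mid X_S\}-\mathbb E\{u_P(Y)\mid Y_S\}\to0 .
$$

By continuity of $a$ and the $r_S$, we get $\|M_{f_\eta}v-a\|_{L^2(f_\eta)}\to0$. Since $M_{f_\eta}\succeq I$, this implies that $u_{f_\eta}(X)-u_P(Y)\to0$ in mean square. By conditional independence again, every function of $X_{-j}$ has mean squared distance at least $\mathbb E\operatorname{Var}\{u_P(Y)\mid Y_{-j}\}>0$ from $u_P(Y)$. Hence $u_{f_\eta}$ depends on $x_j$ for small $\eta$.

Fix such an $\eta$, and points $x,x'$ that differ only in coordinate $j$ and satisfy $u_{f_\eta}(x)\ne u_{f_\eta}(x')$. For any $f_0\in\mathcal F$, Lemma 5 shows that $u_f(x)-u_f(x')$ is real-analytic along the segment from $f_0$ to $f_\eta$. It is not identically zero, so it is non-zero at points arbitrarily close to $f_0$. ∎

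**Proof of Theorem 7.** We may assume that $|T|\le1$, since truncation does not increase the risk. Constants in this proof may depend on $f_0$ and on the fixed problem. Unless indicated, they do not depend on $n$, $T$ or the small number $\epsilon>0$ chosen below.

*Step 1: the submodel.* Let $b=u_{f_0}-\Pi_Su_{f_0}$, computed under $f_0$ with the limiting ratios. Then $b\in C^\beta$, $b\not\equiv0$ and $\int bf_0\,dx_{S^c}=0$. Put

$$
h=1/\lceil n^{1/(2\beta+|S|)}\rceil,\qquad m=h^{-|S|},\qquad\delta=\epsilon h^\beta,
$$

so that $\delta^2\le m/n$. Fix a smooth $\varphi$ with compact support in $(0,1)^S$ and $\int\varphi^2=1$. Let $\varphi_1,\dots,\varphi_m$ be the translates of $\varphi(\cdot/h)$ to the cubes of side $h$ that tile $[0,1]^S$. For $\xi\in[-1,1]^m$ and $|t|\le\epsilon$, define $f=f_{t,\xi}$ by

$$
f_{0,\xi}=f_0\Big(1+\delta b\sum_{k=1}^m\xi_k\varphi_k\Big),\qquad\partial_tf=f\{u_f-\theta(f)\}. \tag{6}
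$$

The initial values integrate to one and lie within $C\epsilon$ of $f_0$ in $C^\beta$. The vector field in (6) integrates to zero. By Lemma 5 it is smooth, with bounded norm and derivative, on a fixed $C^\beta$-ball around $f_0$, uniformly for large $n$. For small $\epsilon$, the solution therefore exists in $\mathcal F$, is smooth in $(t,\xi)$, and satisfies $\|f-f_0\|_{C^\beta}\le C\epsilon\le\varepsilon_0$. For large $n$, Lemma 5 also gives

$$
\|u_f-\Pi_Su_f-b\|_\infty\le C\epsilon . \tag{7}
$$

On the same ball, the vector field is Lipschitz in $L^2(dx)$. Apply Grönwall's inequality to difference quotients in $\xi_k$. Writing $\partial_k=\partial/\partial\xi_k$ and $\zeta_k=\partial_kf/f$, we obtain

$$
\|\partial_kf-\delta f_0b\varphi_k\|_{L^2(dx)}\le C\epsilon\delta m^{-1/2},\qquad\|\zeta_k\|_2^2\le C\delta^2/m . \tag{8}
$$

The $\varphi_k$ have disjoint supports, and $|Q_S\varphi_k|\le C/m$. So, for all real $y_1,\dots,y_m$,

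$$
\sup_x\sum_k(D_S\varphi_k)^2(x)\le C,\qquad\Big\|\sum_ky_kD_S\varphi_k\Big\|_2^2\le\frac Cm\sum_ky_k^2 . \tag{9}
$$

*Step 2: the van Trees remainder.* Let $t/\epsilon,\xi_1,\dots,\xi_m$ be independent with density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Let $\mathbb E$ denote expectation over both the prior and the data. The logarithmic derivatives of the joint density with respect to $t$ and $\xi_k$ are

$$
\Lambda_0=\Gamma(u_f)+w_0,\qquad\Lambda_k=\Gamma(\zeta_k)+w_k,
$$

where $w_0=\epsilon^{-1}(p'/p)(t/\epsilon)$ and $w_k=(p'/p)(\xi_k)$. For fixed $n$, the likelihood and $\theta^*$ have bounded derivatives in the parameters, and the prior vanishes on the boundary. This justifies the integrations by parts below.

By (2) and (6), $\partial_t\theta=V(f)$. Hence $\mathbb E\{(T-\theta)\Lambda_0\}=\mathbb EV(f)$, while $\mathbb E\Lambda_0^2=n\mathbb EV(f)+\pi^2/\epsilon^2$. Put

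$$
R=T-\theta-\Lambda_0/n=T-\theta^*-w_0/n .
$$

Expanding the square gives

$$
\mathbb E\,\mathcal E_n(T,f)=n\mathbb ER^2-\frac{\pi^2}{n\epsilon^2}. \tag{10}
$$

We bound $\mathbb ER^2$ from below by correlating $R$ with

$$
\Xi=\sum_{k=1}^mZ_k\Lambda_k,\qquad Z_k=Z_{S,[n]}(\varphi_k).
$$

*Step 3: the correlation.* None of $T$, $Z_k$ and $w_0$ is a function of $\xi_k$. Integration by parts therefore gives $\mathbb E(RZ_k\Lambda_k)=\mathbb E(Z_k\partial_k\theta^*)$. By Lemma 4, $\mathbb E_f(Z_k\theta^*)=0$ for every $f$. Differentiating this identity and using Lemma 4 again,

$$
\mathbb E_f(Z_k\partial_k\theta^*)=-\frac1n\mathbb E_f\{Z_k\Gamma(u_f)\Gamma(\zeta_k)\}=\frac1n\int r_S(D_S\varphi_k)(u_f-\Pi_Su_f)\,\partial_kf .
$$

Sum over $k$, and use (7), (8) and $|Q_S\varphi_k|\le C/m$. This gives

$$
\mathbb E(R\,\Xi)\ge\frac\delta n\Big(\int r_Sb^2f_0\sum_k\varphi_k^2-C\epsilon-Cm^{-1/2}\Big).
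$$

By continuity of $r_Sb^2f_0$, the integral tends to $\int r_Sb^2f_0>0$. We now fix $\epsilon$ so small that $\mathbb E(R\,\Xi)\ge c\delta/n$ for all large $n$.

*Step 4: the second moment of $\Xi$.* By Lemma 4 and (9),

$$
\mathbb E\Big(\sum_kw_kZ_k\Big)^2\le\frac C{nm}\sum_k\mathbb Ew_k^2\le\frac Cn .
$$

For the rest of $\Xi$, fix $f$ and write $\sum_kZ_k\Gamma(\zeta_k)=(\mathbb P_nr_S)T_1-T_2$, where

$$
T_1=\sum_k\mathbb P_S(D_S\varphi_k)\,\Gamma(\zeta_k),\qquad T_2=\sum_k\mathbb P_n(r_SD_S\varphi_k)\,\Gamma(\zeta_k).
$$

Their means are $\mu$ and $\rho_S\mu$, where $\mu=\sum_kQ_S(\zeta_kD_S\varphi_k)$ satisfies $|\mu|\le C\delta$.

Each of $T_1,T_2$ has the form $n^{-1}\sum_{i,i'}\sum_k\phi_{ki}\sigma_{ki'}$. Here $i$ and $i'$ range over all the observations, and $\phi_{ki}$ and $\sigma_{ki}$ are centred functions of the $i$th observation. The $\phi_{ki}$ satisfy bounds of the form (9), and $\sum_k\mathbb E_f\sigma_{ki}^2\le C\delta^2$ by (8). Terms with different index sets $\{i,i'\}$ are uncorrelated. The variance is therefore at most

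$$
\frac1{n^2}\sum_i\mathbb E_f\Big(\sum_k\phi_{ki}\sigma_{ki}\Big)^2+\frac2{n^2}\sum_{i\ne i'}\mathbb E_f\Big(\sum_k\phi_{ki}\sigma_{ki'}\Big)^2\le\frac{C\delta^2}n+\frac{C\delta^2}m\le\frac Cn .
$$

For the first sum we used Cauchy–Schwarz and the first bound in (9). For the second we conditioned on observation $i'$ and used the second bound in (9). Since

$$
(\mathbb P_nr_S)T_1-T_2=(\mathbb P_nr_S)(T_1-\mu)+(\mathbb P_nr_S-\rho_S)\mu-(T_2-\rho_S\mu),
$$

we conclude that $\mathbb E\,\Xi^2\le C/n$.

By Cauchy–Schwarz, $n\mathbb ER^2\ge n\{\mathbb E(R\,\Xi)\}^2/\mathbb E\,\Xi^2\ge c\delta^2$. Now $\delta^2$ has order $n^{-2\beta/(2\beta+|S|)}$, which dominates $1/n$. The theorem follows from (10). ∎

### A.2 Proofs for Section 4

**Proof of Theorem 8.** After replacing $(\beta,L)$ by $(\min\{\beta,1\},dL)$, we may assume that

$$
d_{\rm TV}\{K_S(x_S,\cdot),K_S(x_S',\cdot)\}\le L\|x_S-x_S'\|_\infty^\beta . \tag{11}
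$$

By a *$d$-system* we mean a distribution $P$ on $[0,1]^d$ together with an operator $A=\sum_Sw_S\Pi_S$ of the following kind. The sum runs over a collection of proper subsets of $[d]$, possibly including $\emptyset$, each of which satisfies (11). Each $w_S$ is a non-negative measurable function of $x_S$, and $\sum_S\sup w_S\le1$. In particular, $0\preceq A\preceq I$ on $L^2(P)$.

In this proof $\|\cdot\|$ is the operator norm on complex $L^\infty(P)$, and all constants are uniform over $d$-systems. We prove by induction on $d$ that, for every $t\in(0,1)$,

$$
\|(I-A)^k\|\le C(d,\beta,L,t)\,t^{-k}\qquad\text{for all }k\ge0 . \tag{12}
$$

Fix $t<t_1<t_2<1$.

*Step 1: a resolvent identity.* For $j\in[d]$ let $A_j=\sum_{S\ni j}w_S\Pi_S$. If $d=1$, then $A_1=0$. If $d\ge2$, then $A_j$ acts separately on each slice $\{x_j=y\}$. By uniqueness of disintegrations, for almost every $y$ the kernels $K_S$ with $S\ni j$, restricted to this slice, are conditional distributions under $P(\cdot\mid X_j=y)$. So $A_j$ defines a $(d-1)$-system on almost every slice. In both cases $A_j$ satisfies (12) for all parameter values in $(0,1)$. Hence

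$$
G_j(z)=\sum_{k\ge0}z^k(I-A_j)^k
$$

converges in norm, uniformly over $|z|\le t_2$ and over systems.

Put $W_j=-z(A-A_j)G_j$, so that $\{I-z(I-A)\}G_j=I-W_j$. With $W=W_d\cdots W_1$, a telescoping sum gives

$$
\{I-z(I-A)\}\,G=I-W^2,\qquad\text{where }G=\sum_{j=1}^dG_jW_{j-1}\cdots W_1(I+W). \tag{13}
$$

Both $G$ and $W$ are analytic, and have norm at most $C$ on $|z|\le t_2$.

*Step 2: approximation by finite rank.* Call $\Omega=w_{S_1}\Pi_{S_1}\cdots w_{S_k}\Pi_{S_k}$ a *complete word* if $S_1\cap\dots\cap S_k=\emptyset$. We claim that a product of two complete words of length at most $k$ lies within $3\epsilon$ of an operator whose rank is bounded in terms of $k,\epsilon,d,\beta,L$.

Let $\mathsf K$ be the Markov kernel of $\Pi_{S_1}\cdots\Pi_{S_k}$. It redraws the coordinates outside $S_1$, then those outside $S_2$, and so on, and it preserves $P$. Run this procedure from $x$ and from $x'$, coupling each step maximally. As long as the redrawn values agree, the distance between the two states does not increase. By the end, every coordinate has been redrawn. Thus (11) gives

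$$
d_{\rm TV}\{\mathsf K(x,\cdot),\mathsf K(x',\cdot)\}\le kL\|x-x'\|_\infty^\beta .
$$

Partition $[0,1]^d$ into $N$ cubes on each of which this bound is at most $\epsilon$, and discard those of probability zero. For each remaining cube $J$ put

$$
\nu_J=P(J)^{-1}\int_J\mathsf K(x,\cdot)\,dP(x).
$$

Then $\nu=\sum_J\nu_J$ is absolutely continuous with respect to $P$ and has mass at most $N$. The kernel of the word satisfies $0\le\Omega(x,\cdot)\le\mathsf K(x,\cdot)$. For $x\in J$, let $\tilde\Omega(x,\cdot)$ be the minimum of the measures $\Omega(x,\cdot)$ and $\nu_J$. The mass removed is at most $d_{\rm TV}\{\mathsf K(x,\cdot),\nu_J\}$, so $\|\Omega-\tilde\Omega\|\le\epsilon$. Moreover, $\tilde\Omega$ has a jointly measurable density with respect to $\nu$ that takes values in $[0,1]$.

Apply the same construction to a second word $\Omega'$. Then $\|\Omega\Omega'-\tilde\Omega\tilde\Omega'\|\le2\epsilon$, and $\tilde\Omega\tilde\Omega'$ factorises as

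$$
L^\infty(P)\longrightarrow L^2(\nu')\xrightarrow{\ \tilde\Omega'\ }L^2(\nu)\xrightarrow{\ \tilde\Omega\ }L^\infty(P).
$$

The outer maps have norm at most $N^{1/2}$, and the middle map has Hilbert–Schmidt norm at most $N$. Keeping its $q$ largest singular values approximates the product to within $N^2q^{-1/2}$. This proves the claim.

Now truncate the series for the $G_j$. This approximates $W(z)$, uniformly on $|z|\le t_2$, by a polynomial without constant term whose coefficients are linear combinations of words. Every one of these words is complete, because the factor $A-A_j$ contributes a pattern that omits $j$. For a given accuracy, the number of words, their lengths and their coefficients are bounded uniformly over systems. By the claim, we can therefore write

$$
W(z)^2=F(z)+E(z),\qquad\|E(z)\|\le\tfrac12\quad\text{for }|z|\le t_2 .
$$

Here $F$ is a polynomial with $F(0)=0$, and all the $F(z)$ have range in a single subspace $Y$ of dimension at most $C$.

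*Step 3: inversion on a circle.* Put $R=F(I-E)^{-1}$. Then $\|R\|\le C$, the range of $R$ lies in $Y$, and $I-W^2=(I-R)(I-E)$. The function

$$
\phi(z)=\det\{(I-R(z))|_Y\}
$$

is analytic on $|z|<t_2$, is bounded by $C$, and satisfies $\phi(0)=1$.

There is a $c>0$ such that every function with these three properties has modulus at least $c$ on some circle $|z|=t'$ with $t'\in[t,t_1]$. Otherwise, Montel's theorem would produce an analytic limit that equals one at the origin and has a zero on each of these circles, which is impossible.

In an Auerbach basis of $Y$, the matrix entries of $(I-R)|_Y$ are bounded by its norm. On the circle $|z|=t'$, Cramer's rule therefore gives $\|\{(I-R)|_Y\}^{-1}\|\le C$. It follows that $I+\{(I-R)|_Y\}^{-1}R$ is a right inverse of $I-R$ with norm at most $C$. By (13), the operator $I-z(I-A)$ has a right inverse on $L^\infty(P)$ with norm at most $C$ at every point of the circle.

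On $L^2(P)$, the operator $I-z(I-A)$ has inverse $\sum_kz^k(I-A)^k$, which must agree with this right inverse on bounded functions. For $v\in L^\infty(P)$, Cauchy's formula in $L^2(P)$ reads

$$
(I-A)^kv=\frac1{2\pi i}\oint_{|z|=t'}z^{-k-1}\{I-z(I-A)\}^{-1}v\,dz .
$$

Balls of $L^\infty(P)$ are closed and convex in $L^2(P)$. Hence $\|(I-A)^kv\|_\infty\le Ct^{-k}\|v\|_\infty$, which proves (12).

*Step 4: conclusion.* The operator $A=\kappa^{-1}\sum_{S\in\mathbb S}\lambda_S\bar r_S\Pi_S$ defines a $d$-system. Applying (12) with $t>\kappa/(1+\kappa)$ shows that

$$
(I+\kappa A)^{-1}=\frac1{1+\kappa}\sum_{k\ge0}\Big(\frac\kappa{1+\kappa}\Big)^k(I-A)^k
$$

has norm at most $C$. Finally, $(I+\kappa A)u=a+\sum_S\lambda_S\bar r_SQ_Su$. The right-hand side is bounded by a constant, since $|Q_Su|\le\|u\|_2/c_0\le1/c_0$. ∎

**Proof of Lemma 10.** Let $X_0\sim P$ be independent of the batch. Condition on $x_0=(X_0)_S$ and on all the $x_i=(X_i)_S$. Let $J$ be the cube containing $x_0$, put $N=|\mathcal N|$, and define

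$$
\mu(y)=\int v(x_0,z)\,K_S(y,dz).
$$

Then $\mu(x_0)=\Pi_Sv(x_0)$. The variables $v(x_0,(X_i)_{S^c})$ are conditionally independent, with means $\mu(x_i)$ and variances at most $B^2$. By (A)($\beta,L$), the Taylor polynomial $p$ of $\mu$ of degree $\ell_\beta$ at $x_0$ satisfies $|\mu-p|\le CBh^\beta$ on $J$. Since $\mathsf H$ is an orthogonal projection that reproduces $p$,

$$
\sum_{i\in\mathcal N}\mathsf H_{0i}\,p(x_i)=(1-\mathsf H_{00})\mu(x_0),\qquad\sum_{i\in\mathcal N}\mathsf H_{0i}^2\le\mathsf H_{00}\le1 .
$$

The conditional bias is therefore at most $B\mathsf H_{00}+CBh^\beta(N\mathsf H_{00})^{1/2}$ in absolute value, and the conditional variance is at most $B^2\mathsf H_{00}$. So the conditional mean squared error is at most $CB^2(1+Nh^{2\beta})\mathsf H_{00}$.

Given only $J$ and $\mathcal N$, the $N+1$ points are exchangeable. The trace of $\mathsf H$ is at most the dimension of the polynomial space, so $\mathbb E(\mathsf H_{00}\mid J,\mathcal N)\le C/(N+1)$. Given $J$, the count $N$ is binomial, whence

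$$
\mathbb E\{(N+1)^{-1}\mid J\}\le\min\big[1,\{|\mathcal B|\,P(X_S\in J)\}^{-1}\big].
$$

Averaging over $J$ completes the proof. ∎

**Proof of Proposition 11.** Since $U$ is closed, each $v_k$ is a function of $x_U$. It is also bounded by $B$ everywhere, and independent of $\mathcal B_k$. The estimates of $\rho_S$ and $Q_Sv_k$ in $\hat M_k$ have mean squared errors at most $C/|\mathcal B_k|$ and $CB^2/|\mathcal B_k|$, because $\hat\rho_S\ge c_0$. Together with Lemma 10 and $|\mathcal B_k|\ge n/(16k^2)$, this gives

$$
\mathbb E\|(\hat M_k-M)v_k\|_2^2\le CB^2k^2\Delta_n(h).
$$

Put $\omega=\|u-[u]_B\|_2$ and $e_k=(\mathbb E\|v_k-u\|_2^2)^{1/2}$. For every $w$ we have $\|[w]_B-u\|_2\le\|w-u\|_2+\omega$. Also,

$$
v_k-\kappa^{-1}(\hat M_kv_k-a)-u=(I-M/\kappa)(v_k-u)-\kappa^{-1}(\hat M_k-M)v_k,
$$

and $I-M/\kappa$ has norm at most $1-1/\kappa$ on $L^2(P)$. Hence

$$
e_{k-1}\le(1-1/\kappa)e_k+CBk\Delta_n(h)^{1/2}+\omega .
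$$

We have $e_{k_n}\le1$ and $\sum_kk(1-1/\kappa)^{k-2}\le C$. Iterating therefore gives $e_1\le n^{-1}+C\{B\Delta_n(h)^{1/2}+\omega\}$. Finally, since $|\Pi_Sv_1|\le B$,

$$
\|[\hat\Pi_Sv_1]_B-\Pi_Su\|_2\le\|\hat\Pi_Sv_1-\Pi_Sv_1\|_2+\|v_1-u\|_2 .
$$

The result follows from Lemma 10 applied to $\mathcal B_1$, and from $\mathbb E(\hat\rho_S^{-2}-\rho_S^{-2})^2\le C/n$. ∎

**Proof of Theorem 12.** We first analyse the selection step. For any $\chi$ put $\alpha_S^\chi=\rho_Sr_SD_S\chi_S\in H_S$. Then $\alpha^{\chi^*}=\alpha^*$, so (1) gives

$$
\mathcal R(\chi):=\mathcal L(\alpha^\chi)-V(P)\asymp\sum_S\|D_S(\chi_S-\chi_S^*)\|_2^2 . \tag{14}
$$

Condition on the batches, so that the candidates are fixed. Since $\int g_S(x,y)\,dP(y)=\alpha^\chi_S(x)$, the loss $\Psi_\chi$ has mean $\mathcal L(\alpha^\chi)+\theta^2$. All candidates are bounded by $C\log n$, and $g_S$ is unchanged when a constant is added to $\chi_S$. For any two candidates it follows that

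$$
\mathbb E(\Psi_\chi-\Psi_{\chi'})^2\le C(\log n)^2\sum_S\|D_S(\chi_S-\chi'_S)\|_2^2\le C(\log n)^2\{\mathcal R(\chi)+\mathcal R(\chi')\}.
$$

Let $\chi^\circ$ minimise $\mathcal R$ among the candidates. For each candidate $\chi$, take the centred average of $\Psi_\chi-\Psi_{\chi^\circ}$ over the quadruples and divide it by $\{\mathcal R(\chi)+\mathcal R(\chi^\circ)\}^{1/2}$, with $0/0=0$. Let $Y$ be the largest absolute value of these ratios. There are at most $C(\log n)^3$ candidates and at least $cn$ quadruples, so $\mathbb EY^2\le C(\log n)^5/n$. By the definition of $\hat\chi$,

$$
\mathcal R(\hat\chi)-\mathcal R(\chi^\circ)\le Y\{\mathcal R(\hat\chi)+\mathcal R(\chi^\circ)\}^{1/2},
$$

and therefore $\mathcal R(\hat\chi)\le3\mathcal R(\chi^\circ)+Y^2$.

Write $\eta_n$ for the right-hand side of the bound in the theorem, with $C=1$, and put $\psi_S^*=\rho_S\chi^*_S$. Proposition 11 and (14) give $\mathbb E\mathcal R(\hat\chi)\le C\eta_n$. Since $\mathbb E(\mathbb P_{\mathcal D_l}r_S-\rho_S)^2\le C/n$, we deduce that

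$$
\mathbb E\|D_S(\hat\psi_S^{(l)}-\psi_S^*)\|_2^2\le C\eta_n\qquad(l=1,2;\ S\in\mathbb S). \tag{15}
$$

We now turn to $\hat\theta$. Conditionally on the observations in $\mathcal D_l$, Lemma 4 shows that $Z_{S,\mathcal D_{3-l}}(\hat\psi_S^{(l)})$ has mean zero and is uncorrelated with $\Gamma(u)$. So $\hat\theta$ is unbiased, and by (2),

$$
\mathbb E_P\{\hat\theta\,\Gamma(u)\}=P\{a(u-\theta)\}=V(P)=\mathbb E_P\{\theta^*\Gamma(u)\}.
$$

Thus $\hat\theta-\theta^*$ is orthogonal to $\theta^*-\theta$. This proves that $\mathcal E_n(\hat\theta,P)=n\mathbb E_P(\hat\theta-\theta^*)^2$.

Finally, (3) and the identity $a-\sum_S\alpha_S^*=u$ give

$$
\hat\theta-\theta^*=\sum_{l=1}^2\frac{|\mathcal D_{3-l}|}n\sum_SZ_{S,\mathcal D_{3-l}}\big(\hat\psi_S^{(l)}-\psi_S^*\big)+\sum_S(\mathbb P_nr_S-\rho_S)\,\mathbb P_S(D_S\psi_S^*).
$$

By Lemma 4 and (15), the first sum has second moment at most $C\eta_n/n$. By independence, the second has second moment at most $C/n^2$. ∎

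### A.3 Proof of Theorem 1

(i) For $P\in\mathcal P(\beta,L)$, apply Theorem 12 with $B=\lceil B_0\rceil$, which is a candidate value for large $n$. By Theorem 8 the truncation error is zero. Also $\Delta_n(h)\le C(h^{2\beta}+h^{-s}/n)$, and a dyadic $h\asymp n^{-1/(2\beta+s)}$ gives the stated rate. Small values of $n$ are covered by enlarging $C$, since $|\hat\theta|\le1+C\log n$.

When $\mathcal I=\mathbb R$, dominated convergence gives $\sum_J\min\{P(X_S\in J),n^{-1}\}\to0$ for each fixed $h$. Hence, for fixed $B$ and $h$,

$$
\limsup_{n\to\infty}\mathcal E_n(\hat\theta,P)\le C\big(\|u-[u]_B\|_2^2+B^2h^{2\beta}\big).
$$

Here $u$ is computed with the limiting ratios, which is legitimate because $M^{-1}a$ is continuous in the ratios as an element of $L^2(P)$. Let $h\to0$ and then $B\to\infty$. The excess risk of $\hat\theta$ is non-negative by Theorem 12, so it tends to zero.

(ii) Choose $S\in\mathbb S$ with $S\subsetneq U$ and $|S|=s$, and choose $j\in U\setminus S$. By Proposition 6, applied with the limiting ratios, there is an $f_1\in\mathcal F$ within $\varepsilon_0/2$ of $f_0$ for which $u_{f_1}$ depends on $x_j$. Theorem 7, with centre $f_1$ and radius $\varepsilon_0/2$, gives the local lower bound.

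If $\|f-1\|_{C^\beta}\le\varepsilon_0$ and $\varepsilon_0$ is small, then each conditional density $f/\int f\,dx_{S^c}$ lies within $C\varepsilon_0$ of $1$ in $C^\beta$. For every $L>0$, a sufficiently small ball around the uniform density is therefore contained in $\mathcal P(\beta,L)$. The local lower bound on this ball, together with part (i), proves the final assertion. ∎
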